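# An Oblique Grassmann-Rayleigh Quotient Iteration of Optimal Order for Tensor Approximation and ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a Grassmann-Rayleigh quotient iteration for low multilinear rank approximation of tensors of order $N\ge3$. A step uses one product of the tensor with each current factor and factorizes one square linear system. Local convergence has order $N-1$ at every nondegenerate solution whose core has full multilinear rank. If the residual is a sufficiently small fraction $\eta$ of the weakest retained singular value, an error $t\le1$ is reduced to $C\eta t^{N-1}$. The constant $C$ depends only on $N$, not on the dimensions, ranks or condition number. For equal ranks and large dimensions we prove a matching lower bound for all methods that access the tensor through such products. Its constant is dimension-free for deterministic methods and dimension-dependent for randomized ones. We also show that the original iteration of De Lathauwer, Hoegaerts and Vandewalle can converge only linearly.

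## 1 Introduction

In Independent Component Analysis (ICA) with many sensors and few sources, the signal subspace can be estimated without prewhitening from a best low multilinear rank approximation of a tensor of statistics. The sources may then differ widely in strength, so the retained part of the tensor is often badly conditioned. The tensor is also large, and one wishes to consult it as few times as possible.

De Lathauwer, Hoegaerts and Vandewalle [5] extended the Grassmann-Rayleigh Quotient Iteration (GRQI) of [1] to this problem. Their Theorem 2 states local quadratic convergence when the coefficient matrix of the iteration is nonsingular at the solution. That statement needs a correction: we give an example that satisfies its hypotheses and converges linearly.

Local quadratic convergence at nondegenerate solutions does hold for the later Newton methods [7, 10], and a trust-region version is given in [9]. These results do not provide a neighbourhood or a constant independent of the conditioning. For the Riemannian Newton method we show that no such neighbourhood exists, even without noise. Condition-free rates are known for linearly convergent methods [13, 19], and for the Gauss-Newton method, whose quadratic phase ends at the noise level [14]. See [12] for a recent analysis of the alternating schemes.

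We strengthen the convergence theorem in three respects. Let $\theta$ be the largest principal angle between the iterate and the solution, and let $\eta$ be the size of the residual relative to the weakest retained singular value.

1. The order is $N-1$ at every nondegenerate solution with a core of full multilinear rank, using the same tensor products as [5]. For fourth-order cumulants the convergence is cubic.
2. If $\eta\le c\cos^{3N-1}\theta$, the iteration converges without any further hypothesis. For $\theta\le\pi/4$ it then satisfies $\tan\theta_+\le C\eta\tan^{N-1}\theta$. Both constants depend only on $N$. For noise-free data, one step from any $\theta<\pi/2$ is exact.
3. For equal ranks and large dimensions, neither the order nor the factor $\eta$ can be improved by any method based on such products, even with unlimited memory and randomization. In particular, order two is optimal for $N=3$ in this model.

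The closest earlier algorithm is that of Friedland and Tammali [8], who apply Newton's method to the fixed-point equation of alternating maximization. We apply this idea to the subspace iteration map of [11]. The result involves an oblique projector of the kind used in Jacobi-Davidson methods [18]. Raising the order by Taylor corrections is classical [20], and Nguyen [16] does so for generalized Rayleigh quotient iterations. Our contributions are the uniform error estimate and the matching lower bound.

Section 2 contains the definitions. The algorithm is derived and analysed in Sect. 3, and its optimality is proved in Sect. 4. Section 5 compares it with earlier iterations, Sect. 6 treats ICA, and Sect. 7 concludes.

*Notation.* Tensors are real and written as calligraphic letters, and $\|\mathcal A\|$ is the Frobenius norm. For matrices, $\|\cdot\|$ is the spectral norm, and for a tuple $Z=(Z_1,\dots,Z_N)$ we put $\|Z\|=\max_n\|Z_n\|$. The identity matrix is $\mathbf I$. The mode-$n$ unfolding of $\mathcal A$ is $A_{(n)}$, and $U_{-n}=\bigotimes_{l\ne n}U_l$, ordered to match the unfolding. Transposition never includes conjugation. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $N$ and on the parameter $m$ introduced below. Arithmetic is exact.

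## 2 Basic Definitions

Let $\mathcal A\in\mathbb R^{I_1\times\dots\times I_N}$ with $N\ge3$. Let $X_n\in\mathbb R^{I_n\times R_n}$ have orthonormal columns, and put $P_n=X_nX_n^T$. Best rank-$(R_1,\dots,R_N)$ approximation amounts to maximizing
$$g(X)=\|\mathcal A\times_1X_1^T\cdots\times_NX_N^T\|^2$$
over the column spaces of the $X_n$ [4]. We identify tuples with the same column spaces. Define
$$G_n=A_{(n)}P_{-n}A_{(n)}^T,\qquad W_n=X_n^TG_nX_n .$$
A *solution* is a stationary point of $g$, that is, a tuple satisfying
$$G_nX_n=X_nW_n,\qquad n=1,\dots,N.\tag{1}$$
A mode with $R_n=I_n$ carries no unknowns and may be omitted from all conditions on $W_n$ and $\sigma_n$ below.

Let $X^*$ be a solution with nonsingular matrices $W_n^*$. Equivalently, its core has full multilinear rank. Put
$$\hat{\mathcal A}=\mathcal A\times_1P_1^*\cdots\times_NP_N^*,\qquad \mathcal E=\mathcal A-\hat{\mathcal A},\qquad \eta=\max_n\frac{\|E_{(n)}\|}{\sigma_n},\tag{2}$$
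where $\sigma_n>0$ is the $R_n$-th singular value of $\hat A_{(n)}$. We call $\eta$ the *relative residual*. It puts no restriction on the *condition number* $\kappa=\max_n\|\hat A_{(n)}\|/\sigma_n$.

For an iterate $X$, let $\theta<\pi/2$ be the largest principal angle between $X_n$ and $X_n^*$ over all modes. We write $t=\tan\theta$ and $s=1/\cos\theta$.

Complete $X_n$ to an orthogonal matrix $(X_n\ X_n^\perp)$. The *chart at $X$* assigns to a tuple $Z$ the column spaces of
$$U_n(Z)=X_n+X_n^\perp Z_n .$$
The coordinates $Z^*$ of $X^*$ satisfy $\|Z^*\|=t$. Let $G_n(Z)$ be formed from the projectors $U_l(U_l^TU_l)^{-1}U_l^T$. In this chart the subspace iteration map, which replaces each $U_n$ by $G_nU_n$, is
$$\Phi_n(Z)=X_n^{\perp T}G_n(Z)U_n(Z)\,\bigl(X_n^TG_n(Z)U_n(Z)\bigr)^{-1}.\tag{3}$$

Differentiating $g=\operatorname{tr}(P_nG_n)$ gives
$$\nabla_{Z_n}g=2(\mathbf I+Z_nZ_n^T)^{-1}\,(\Phi_n(Z)-Z_n)\,(X_n^TG_nU_n)\,(\mathbf I+Z_n^TZ_n)^{-1}.$$
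Let $J$ be the derivative of $\Phi$ at the origin of the chart at $X^*$. The formula shows that
$$(\operatorname{Hess}g\,[Z])_n=-2\,((\mathbf I-J)Z)_nW_n^* .$$
So $X^*$ is *nondegenerate*, meaning that its Hessian is nonsingular, exactly when $\mathbf I-J$ is invertible. In that case we put
$$\beta=\max\{1,\|(\mathbf I-J)^{-1}\|\},\qquad \gamma=\beta\eta(1+\eta)^2,\tag{4}$$
with the operator norm induced by our norm on tuples.

## 3 Oblique Grassmann-Rayleigh Quotient Iteration

The analysis rests on the fact that $\Phi$ varies little on a complex ball whose radius does not involve $\kappa$.

**Theorem 1.** *There are $c_0,C>0$, depending only on $N$, with the following property. Let $X^*$ be a solution with nonsingular $W_n^*$, and suppose that $\eta s^N\sin\theta\le c_0$. Then $\Phi$ is defined and holomorphic on the complex ball $\|Z\|\le r:=c_0/(s+\eta)$, and there*
$$\|\Phi(Z)-Z^*\|\le\mu:=C\eta s^{N+1}.$$

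*Proof.* Fix $n$ and write $U_l^*=U_l(Z^*)$. Put $H=X_n^T\hat A_{(n)}X_{-n}$. Since $U_l^*X_l^T$ is a projector onto the column space of $X_l^*$,
$$\hat A_{(n)}=U_n^*H\,U_{-n}^{*T}.$$
The singular values of each $X_l^TX_l^*$ are at least $1/s$. Hence $H$ has full row rank, and we can write $H=H_0Q^T$ with real factors, $Q^TQ=\mathbf I$, and
$$\|H^\dagger\|=\|H_0^{-1}\|\le s^N/\sigma_n .$$

For complex $Z$ with $\|Z\|\le r$, define
$$\Gamma=\bigotimes_{l\ne n}(\mathbf I+Z_l^TZ_l)^{-1},\qquad K=\bigotimes_{l\ne n}(\mathbf I+Z_l^{*T}Z_l),\qquad S=\mathbf I+Z_n^TZ_n^*.$$
Since $r\le c_0$ and $tr\le c_0$, these matrices are within $Cc_0$ of the identity. We have $G_n(Z)=M\Gamma M^T$, where
$$M=A_{(n)}U_{-n}=U_n^*HK+F,\qquad F=E_{(n)}U_{-n},\qquad \|F\|\le C\eta\sigma_n .$$

By (2), $X_n^{*T}E_{(n)}X_{-n}^*=0$. Choose the bases $X_l^*$ so that $\|X_l^*-X_l\|\le2\sin\theta$. Replacing one factor at a time gives
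$$\|X_n^TF\|+\|U_n^TF\|\le C\eta\sigma_n(\sin\theta+r).$$
Moreover, $\eta s^Nr\le Cc_0$. For $\theta\le\pi/4$ this follows from $\eta r\le c_0$, and for $\theta>\pi/4$ it follows from the hypothesis. Consequently
$$K_1=K+H^\dagger X_n^TF,\qquad K_2=K+H^\dagger S^{-1}U_n^TF$$
are also within $Cc_0$ of the identity. Since $HH^\dagger=\mathbf I$, they satisfy
$$X_n^TM=HK_1,\qquad U_n^TM=SHK_2 .$$
Choose $c_0$ so small that $B=Q^TK_1\Gamma K_2^TQ$ satisfies $\|B-\mathbf I\|\le1/2$. Then
$$X_n^TG_nU_n=H_0B\,H_0^TS^T$$
is invertible, so the rational map (3) is holomorphic on the ball.

The matrix $L=X_n^{\perp T}-Z_n^*X_n^T$ annihilates $U_n^*$ and has norm at most $s$. Thus
$$LG_nU_n=LF\Gamma K_2^TQ\,H_0^TS^T .$$
The factor $H_0^TS^T$, which carries the large singular values, cancels in the quotient:
$$\Phi_n(Z)-Z_n^*=LG_nU_n(X_n^TG_nU_n)^{-1}=LF\Gamma K_2^TQ\,B^{-1}H_0^{-1}.$$
The right-hand side has norm at most $C\eta s^{N+1}$. □

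We now solve $Z=\Phi(Z)$ approximately. Let $\Phi^{(j)}$ be the homogeneous part of degree $j$ in the Taylor expansion of $\Phi$ at $0$. Newton's equation is $(\mathbf I-\Phi^{(1)})Z=\Phi^{(0)}$.

To write it out, put $\Delta_n=X_n^\perp Z_n$ and $Y_n=G_nX_nW_n^{-1}$. Let $G_n'[\Delta]$ be the sum, over $l\neq n$, of the matrices obtained from $G_n$ by replacing $P_l$ with $\Delta_lX_l^T+X_l\Delta_l^T$. Differentiation of (3) turns Newton's equation into
$$\Delta_nW_n-(\mathbf I-Y_nX_n^T)\bigl(G_n\Delta_n+G_n'[\Delta]X_n\bigr)=G_nX_n-X_nW_n,\qquad X_n^T\Delta_n=0.\tag{5}$$
The Riemannian Newton method has the orthogonal projector $\mathbf I-X_nX_n^T$ in place of the oblique projector $\mathbf I-Y_nX_n^T$. The square system solved in [5] has no projector and no constraint on $\Delta$.

The algorithm in Table 1 solves (5) and then makes $m-1$ corrections with the same coefficient matrix.

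**Table 1.** Oblique GRQI with parameter $m\ge1$. The default is $m=N-2$.

> Given column-wise orthonormal $X_1,\dots,X_N$, repeat:
>
> 1. Compute $\mathcal A\times_nX_n^T$ for all $n$, and from these $G_n$, $W_n$ and $Y_n$.
> 2. Factorize $\mathbf I-\Phi^{(1)}$, a square matrix of order $\sum_n(I_n-R_n)R_n$.
> 3. Put $Z^{[0]}=0$. For $i=0,\dots,m-1$ solve
> $$(\mathbf I-\Phi^{(1)})Z^{[i+1]}=\Phi^{(0)}+\sum_{j=2}^m\Phi^{(j)}(Z^{[i]}).$$
> 4. Replace each $X_n$ by an orthonormal basis of the column space of $X_n+X_n^\perp Z_n^{[m]}$.

The right-hand side in step 3 is obtained by evaluating $\Phi(\varepsilon Z^{[i]})$ in power series arithmetic modulo $\varepsilon^{m+1}$. The tensor enters only through the matrices $A_{(n)}U_{-n}(\varepsilon Z^{[i]})$. Each term of degree at most $N-2$ in such a matrix contains at least one unperturbed factor $X_l$.

Hence, *for $m\le N-2$, the tensor is used only in step 1*. For fixed $N$ and ranks, and $I_n\le I$, that step takes $O(I^N)$ operations and the other steps take $O(I^{N-1}+I^3)$. For $N=3$ an iteration with the default $m$ solves the single system (5).

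**Theorem 2.** *There are $c,C>0$, depending only on $N$ and $m$, such that the following holds for every tensor and every solution $X^*$ with nonsingular $W_n^*$. Let $t_+$ be the value of $t$ after one iteration.*

*(a) If $X^*$ is nondegenerate and $(1+\gamma)t\le c$, then*
$$t_+\le C\gamma(1+\gamma)^{m-1}\,t^{m+1}\le t/2 .$$

*(b) Let $p=N+2m+3$. If $\eta\le c\cos^p\theta$, then*
$$t_+\le C\eta\,\frac{\sin^{m+1}\theta}{\cos^p\theta}\le\tfrac12\sin\theta .$$

*In either case all iterations are well defined and converge to $X^*$ with order at least $m+1$.*

*Proof.* For small $c$, Theorem 1 applies in both cases, because $\gamma\ge\eta$ and $p\ge N$. Cauchy's inequality on complex lines gives, for $j\ge1$ and all complex $Z$,
$$\|\Phi^{(0)}-Z^*\|\le\mu,\qquad \|\Phi^{(j)}(Z)\|\le\mu\frac{\|Z\|^j}{r^j},\qquad \|D\Phi^{(j)}(Z)\|\le2^j\mu\frac{\|Z\|^{j-1}}{r^j}.\tag{6}$$
The third bound follows from the second by using discs of radius $\|Z\|$ around $Z$.

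*Truncation error.* We claim that
$$d:=\Bigl\|Z^*-\sum_{j=0}^m\Phi^{(j)}(Z^*)\Bigr\|\le C\mu(t/r)^{m+1}.\tag{7}$$
If $t\le r/2$, then $\Phi(Z^*)=Z^*$ by (1), and we bound the tail of the Taylor series by (6). If $t>r/2$, then (6) gives $d\le\mu\sum_{j=0}^m(t/r)^j$, which also implies (7).

*The inner iteration.* On the ball $\|Z\|\le2t$, the map $\sum_{j=2}^m\Phi^{(j)}$ has a Lipschitz constant
$$\Lambda\le C\,\frac{\mu}{r}\sum_{j=2}^m(t/r)^{j-1}.$$
Suppose that $b=\|(\mathbf I-\Phi^{(1)})^{-1}\|$ is finite, $b\Lambda\le1/2$ and $bd\le t/2$. These conditions are verified below. The errors $\epsilon_i=\|Z^{[i]}-Z^*\|$ satisfy $\epsilon_0=t$ and, by induction,
$$\epsilon_{i+1}\le b\Lambda\epsilon_i+bd\le t .$$
Therefore
$$\epsilon_m\le(b\Lambda)^mt+2bd.\tag{8}$$

*Change of chart.* Put $T_n=\mathbf I+Z_n^{*T}Z_n^*$. For suitable orthonormal bases, the transition to the chart at $X^*$ is
$$\chi_n(Z)=(\mathbf I+Z_n^*Z_n^{*T})^{-1/2}(Z_n-Z_n^*)\bigl(\mathbf I+T_n^{-1}Z_n^{*T}(Z_n-Z_n^*)\bigr)^{-1}T_n^{-1/2}.$$
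Since $\|T_n^{-1}Z_n^{*T}\|\le1/2$, we have
$$t_+=\|\chi(Z^{[m]})\|\le2\epsilon_m\qquad\text{if }\epsilon_m\le1.\tag{9}$$
The derivative $D\chi(Z^*)$ has norm at most $1$, and its inverse has norm at most $s^2$.

*Case (a).* Here $s^2\le2$, $\mu\le C\eta$, $1/r\le C(1+\eta)$ and $t\le r/4$. The operator $D\Phi(Z^*)$ is similar to $J$ through $D\chi(Z^*)$, so
$$\|(\mathbf I-D\Phi(Z^*))^{-1}\|\le2\beta .$$
By (6),
$$\|D\Phi(Z^*)-\Phi^{(1)}\|\le8\mu t/r^2\le C\gamma t/\beta .$$
For small $c$, a Neumann series gives $b\le4\beta$. It follows that
$$b\Lambda\le C\gamma t,\qquad bd\le C\gamma(1+\gamma)^{m-1}t^{m+1}.$$
The conditions for (8) and (9) hold for small $c$, and (a) follows.

*Case (b).* Now $1/r\le Cs$, so $\|\Phi^{(1)}\|\le\mu/r\le C\eta s^{N+2}\le1/2$ and $b\le2$. Since $t/r\le Cs^2\sin\theta$,
$$b\Lambda\le C\eta s^{N+2m}\sin\theta,\qquad bd\le C\eta s^p\sin^{m+1}\theta .$$
As $\eta s^p\le c$ and $t=s\sin\theta$, (8) applies and gives $\epsilon_m\le C\eta s^p\sin^{m+1}\theta$. For small $c$, (9) yields (b).

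In both cases $t$ is at least halved, so the hypothesis holds again at the new iterate. □

From now on write $q=m+1$ and $S_k=1+q+\dots+q^{k-1}$, and let $t_k$ be the value of $t$ after $k$ iterations.

**Corollary 1.** *Let $X^*$ be a solution with nonsingular $W_n^*$ and $\eta\le c$. From every start with $t_0\le1$,*
$$t_k\le(C\eta)^{S_k}\,t_0^{\,q^k}.\tag{10}$$
*From the truncated Higher-Order Singular Value Decomposition (HOSVD) [3], one has $t_k\le(C\eta)^{S_{k+1}}$. In particular, a tensor has at most one such solution.*

*Proof.* For $t_k\le1$, Theorem 2(b) gives $t_{k+1}\le C\eta t_k^q$, which proves (10).

For the truncated HOSVD we have $A_{(n)}V=X_n\Sigma$, where $V$ has orthonormal columns and $\Sigma$ contains the $R_n$ largest singular values. These are at least $(1-\eta)\sigma_n$. Hence
$$\|(\mathbf I-P_n^*)X_n\|=\|(\mathbf I-P_n^*)E_{(n)}V\Sigma^{-1}\|\le\eta/(1-\eta),$$
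so $t_0\le2\eta$. Finally, the sequence started from the HOSVD can have only one limit. □

## 4 Optimality

In a *pass of width $\ell$*, a method chooses matrices $U_1,\dots,U_N$ with at most $\ell$ columns in total and receives all the tensors $\mathcal A\times_nU_n^T$. It has no other access to $\mathcal A$. It may store every answer and compute without restriction. A step of [5], a Riemannian Newton step, and a step of Table 1 with $m=N-2$ each use one pass.

We take $m=N-2$, so that $q=N-1$, and show that (10) is sharp. The deterministic proof uses a resisting oracle and a chain construction in the tradition of [2, 15]. The randomized proof uses a signal in Gaussian noise, as do the lower bounds for matrix-vector queries in [17].

**Theorem 3.** *Let $R,k\ge1$, $\ell\ge NR$, $I\ge R+(k+1)(\ell+1)$ and $\eta_0,t_0\in(0,1]$. Consider a method that receives a starting point, makes $k$ passes of width $\ell$, and returns $N$ subspaces of dimension $R$.*

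*(a) If the method is deterministic, there are a supersymmetric tensor in $(\mathbb R^I)^{\otimes N}$ and a starting point with the following properties. The best rank-$(R,\dots,R)$ approximation is unique and has $\eta\le\eta_0$, the start has $t\le t_0$, and the output has*
$$\sin\theta\ge(c\eta_0)^{S_k}\,t_0^{\,q^k}.\tag{11}$$
*Here $c>0$ depends only on $N$.*

*(b) If the method is randomized, there is such an instance, not necessarily supersymmetric, for which (11) holds with probability at least $1/2$. Here $c>0$ depends on $N$ and $I$.*

*Proof.* *The family of tensors.* Fix orthonormal vectors $e_0,f_2,\dots,f_R$. Their span $V_0$ is the start in every mode. Let $V_j$ be the span of $V_0$ and all columns used in the first $j$ passes. We count the output as pass $k+1$. Then $\dim V_j\le R+j\ell$.

Let $\nu$ be a sufficiently small constant multiple of $\eta_0$, and let $\sin\varphi=t_0/4$ with $0<\varphi<\pi/2$. For a unit vector $e_1\perp V_0$ and a tensor $\mathcal N\in(V_0^\perp)^{\otimes N}$ with $\|\mathcal N\|<\nu$, put
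$$v=e_0\cos\varphi+e_1\sin\varphi,\qquad \mathcal D=v^{\otimes N}+\mathcal N,\qquad \mathcal A=\mathcal D+\sum_{i=2}^Rf_i^{\otimes N}.$$

Let $\lambda x_1\otimes\dots\otimes x_N$ be a best rank-1 approximation of $\mathcal D$, with unit vectors $x_n$ and $\lambda>0$. Then $|\lambda-1|\le\nu$ and $\prod_nv^Tx_n\ge1-2\nu$. We choose signs so that every $v^Tx_n$ is positive. Write $\mathcal D[x]_n$ for the contraction of $\mathcal D$ with all $x_l$, $l\ne n$. Stationarity reads
$$\lambda x_n=\mathcal D[x]_n=\Bigl(\prod_{l\ne n}v^Tx_l\Bigr)v+\mathcal N[x]_n.\tag{12}$$
Projecting onto $v^\perp$ gives $\|x_n-v\|\le C\nu$. Projecting onto $V_0^\perp$ shows that $h=\max_n\operatorname{dist}(x_n,V_0)$ satisfies $\lambda h\le\sin\varphi+\nu h$, so $h\le2\sin\varphi$. For each unit vector $w\perp V_0$ we then obtain
$$\lambda|w^Tx_n|\ge\bigl((1-2\nu)|w^Te_1|-2\nu\bigr)\sin\varphi.\tag{13}$$

By (12), $x_n$ is orthogonal to all $f_i$. The tuple $X_n^*=(x_n\ f_2\cdots f_R)$ is a solution for $\mathcal A$, since the nonzero columns of $A_{(n)}X_{-n}^*$ are $\lambda x_n,f_2,\dots,f_R$. Its residual has norm at most $\nu$, so $\eta\le2\nu$. The start has $t\le t_0$, because $h\le t_0/2$.

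Every best rank-$(R,\dots,R)$ approximation is within $\nu$ of $\mathcal A$, and hence within $2\nu$ of $v^{\otimes N}+\sum_i f_i^{\otimes N}$. Its relative residual is therefore at most $\nu/(1-2\nu)$. By Corollary 1 it is given by $X^*$. The same argument shows that the best rank-1 approximation of $\mathcal D$ is unique.

Put $\delta_j=\min_n\operatorname{dist}(x_n,V_j)$. The output satisfies $\sin\theta\ge\delta_{k+1}$.

*Proof of (a).* Once the method has named the columns of pass $j$, choose a unit vector $e_j$ orthogonal to $V_j$ and to $e_1,\dots,e_{j-1}$. The bound on $I$ permits this for $1\le j\le k+1$. Define
$$\mathcal N=\sum_{j=1}^k\frac{\nu}{N2^j}\sum_{n=1}^Ne_j^{\otimes(n-1)}\otimes e_{j+1}\otimes e_j^{\otimes(N-n)} .$$
The terms with index at least $j$ contribute nothing to pass $j$. Its answer therefore depends only on vectors already chosen, and the construction is consistent.

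The tensor $\mathcal D$ has nonnegative entries in an orthonormal basis extending $e_0,\dots,e_{k+1}$. Taking absolute values of the coordinates of the $x_n$ cannot decrease their contraction with $\mathcal D$, so we may assume these coordinates are nonnegative. Put $y_j=\min_ne_j^Tx_n$. By (13) and (12),
$$y_1\ge t_0/8,\qquad y_{j+1}\ge\frac{\nu}{2N\,2^j}\,y_j^{\,q}.$$
Since $\sum_{j\ge1}jq^{-j}\le2$,
$$\delta_{k+1}\ge y_{k+1}\ge\Bigl(\frac{\nu}{2N}\Bigr)^{S_k}\Bigl(\frac{t_0}{32}\Bigr)^{q^k}.$$
As $q^k\le qS_k$, this implies (11).

*Proof of (b).* Constants may now depend on $I$. Choose $e_1$ uniformly on the unit sphere of $V_0^\perp$. Independently, give $\mathcal N$ independent centred Gaussian coordinates in $(V_0^\perp)^{\otimes N}$, with standard deviation $\tau=\nu/(3I^{N/2})$. By Markov's inequality, $\|\mathcal N\|<\nu$ with probability at least $5/6$.

The space $V_1$ is independent of $e_1$. For a unit vector $w\perp V_1$, we thus have $|w^Te_1|\ge c$ with probability at least $5/6$. When both events occur and $\nu/\eta_0$ is small enough, (13) gives $\delta_1\ge a_1:=ct_0$. Define
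$$a_{j+1}=\varepsilon\tau a_j^q,$$
where $\varepsilon\in(0,1]$ is to be chosen. We will show that
$$\Pr\{\|\mathcal N\|<\nu,\ \delta_j\ge a_j,\ \delta_{j+1}<a_{j+1}\}\le C\varepsilon,\qquad 1\le j\le k.\tag{14}$$

Condition on the random choices of the method and on $e_1$. At pass $j$, reveal the whole component of $\mathcal N$ orthogonal to $(V_j^\perp)^{\otimes N}$. This determines the answer, and hence $V_{j+1}$. By induction and orthogonal invariance, the component in $(V_j^\perp)^{\otimes N}$ still has independent Gaussian coordinates of variance $\tau^2$. Fix a unit vector $w\perp V_{j+1}$ and a mode $n$, and regard $f=w^Tx_n$ as a function of these coordinates.

Differentiating (12) in a direction $\dot{\mathcal N}$ and projecting onto $x_l^\perp$ gives
$$\lambda\dot x_l+O(\nu\|\dot x\|)=(\mathbf I-x_lx_l^T)\,\dot{\mathcal N}[x]_l,\qquad l=1,\dots,N.\tag{15}$$
The error term is linear in $\dot x$ and involves only the residual $\mathcal D-\lambda x_1\otimes\dots\otimes x_N$. By uniqueness and the implicit function theorem, $f$ is smooth where $\|\mathcal N\|<\nu$.

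Suppose that $\delta_j\ge a_j$ and $|f|<a_{j+1}$. Take for $\dot{\mathcal N}$ the unit rank-1 tensor with factor $w$ in mode $n$ and, in each mode $l\ne n$, the normalized projection of $x_l$ onto $V_j^\perp$. Put
$$\omega=\prod_{l\ne n}\operatorname{dist}(x_l,V_j)\ge a_j^q\ge|f|.$$
The right-hand side of (15) is $\omega(w-fx_n)$ for $l=n$, and has norm at most $|f|$ otherwise. Since $|f|\le h\le1/2$, for small $\nu$ we get
$$\dot f\ge\lambda^{-1}\omega(1-f^2-C\nu)\ge a_j^q/2 .$$
So some partial derivative of $f$ has modulus at least $a_j^q/(2I^{N/2})$.

The restrictions of $f$ to coordinate lines belong to a semialgebraic family determined by $N$ and $I$. The monotonicity and uniform finiteness theorems [6, Ch. 3] show that each restriction is monotone on a bounded number of intervals covering its domain. On one such interval, the set where $|f|<a_{j+1}$ and $|f'|\ge a_j^q/(2I^{N/2})$ has length at most $4I^{N/2}\varepsilon\tau$. The Gaussian density on the line is at most $1/\tau$. Summing over intervals, coordinates and modes proves (14).

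Since $k\le I$, we can choose $\varepsilon$, depending only on $N$ and $I$, so that the events in (14) have total probability at most $1/6$. With probability at least $1/2$ the instance is then admissible and
$$\delta_{k+1}\ge(\varepsilon\tau)^{S_k}a_1^{q^k},$$
which implies (11). Averaging gives one admissible instance for which this holds with probability at least $1/2$ over the choices of the method. □

For fixed small $\eta_0$ and fixed $t_0$, the worst-case number of passes that a deterministic method needs to reach accuracy $\epsilon$, over all dimensions, is therefore
$$\log_{N-1}\log(1/\epsilon)+O(1).$$
The algorithm of Table 1 attains this number.

## 5 Comparison with Earlier Iterations

Both examples are $(3\times3\times3)$-tensors with target rank $(2,2,2)$ and solution $X_n^*=(e_1\ e_2)$. Here $e_1,e_2,e_3$ denote the standard basis vectors.

The iteration in [5, (11), (14) and Table 1] solves
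$$(\mathbf M\Delta)_n:=\Delta_nW_n-G_n\Delta_n-G_n'[\Delta]X_n=G_nX_n-X_nW_n\tag{16}$$
and orthonormalizes $X_n+\Delta_n$. Its analysis uses the assertion [5, Theorem 1] that $W_n$ has no first-order variation at a solution. This is true of the trace of $W_n$, but not in general of the matrix.

**Proposition 1.** *There is a tensor with a nondegenerate best approximation at which $\mathbf M$ is nonsingular, and for which (16) converges linearly, with ratio $2/3$, from arbitrarily close starting points.*

*Proof.* Let the nonzero entries be
$$a_{111}=a_{122}=a_{212}=2,\qquad a_{311}=1,\qquad a_{322}=-1 .$$
At $X^*$ we have
$$G_1=A_{(1)}A_{(1)}^T=\operatorname{diag}(8,4,2),\qquad G_2=\operatorname{diag}(8,4,0),\qquad G_3=\operatorname{diag}(4,8,0).$$
The Eckart-Young theorem for $A_{(1)}$ shows that $X^*$ is optimal. The function $g$ is even in each of $Z_2$ and $Z_3$, so its Hessian is block diagonal. The blocks are negative definite because of the eigenvalue gaps of the $G_n$.

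We solve $\mathbf M\Delta=(\zeta e_3e_1^T,0,0)$ at $X^*$. Let $B_n$ be the upper $(2\times2)$ block of $\Delta_n$. The upper blocks of the equations are
$$B_nW_n-W_nB_n=X_n^{*T}G_n'[\Delta]X_n^*.\tag{17}$$
The right-hand side is symmetric, and $W_n$ is diagonal with distinct entries. Hence $B_n+B_n^T$ is diagonal. Call its diagonal $u$, $v$, $w$ for $n=1,2,3$, respectively.

The third-row equations for $n=2,3$ force the third rows of $\Delta_2$ and $\Delta_3$ to vanish. If $(z,z')$ is the third row of $\Delta_1$, the third-row equations for $n=1$ are
$$6z-2(v_1+w_1-v_2-w_2)=\zeta,\qquad 2z'=0 .$$
The right-hand sides of (17) are now diagonal, so the $B_n$ are diagonal too. The six diagonal equations are
$$\begin{aligned}
v_1+w_1+v_2+w_2&=0,& v_1+w_2&=0,\\
u_1+w_1+u_2+w_2+z&=0,& u_1+w_2-z&=0,\\
u_1+v_1+z&=0,& u_1+v_2+u_2+v_1-z&=0.
\end{aligned}$$
Their unique solution is $u=0$, $v=z(-1,2)$, $w=z(-2,1)$. Thus $18z=\zeta$. Taking $\zeta=0$ shows that $\mathbf M$ is nonsingular.

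Now replace the first column of $X_1^*$ by $e_1\cos\phi+e_3\sin\phi$. The right-hand side of (16) becomes $(-6\phi\,e_3e_1^T,0,0)+O(\phi^2)$, so $z=-\phi/3+O(\phi^2)$.

The tensor is invariant under the sign changes that act by $\operatorname{diag}(1,-1,1)$ in mode 1 and by $\operatorname{diag}(1,-1,\pm1)$ in each of modes 2 and 3. Near $X^*$, our one-parameter family consists exactly of the subspaces fixed by these changes. The iteration therefore stays in the family, and $\phi_+=\frac23\phi+O(\phi^2)$. □

The Riemannian Newton method restores quadratic convergence, but it admits no analogue of Theorem 2(b).

**Proposition 2.** *Let $\kappa>2$ and $\mathcal A=\kappa e_1^{\otimes3}+e_2^{\otimes3}$, so that $\eta=0$. For the Riemannian Newton method, with either the QR or the geodesic update, there is a start with $\sin\theta\le2/\kappa$ such that $\theta_+\ge\pi/2-\theta$.*

*Proof.* Keep $X_2=X_2^*$ and $X_3=X_3^*$, and let $y$ be a unit normal of the column space of $X_1$. Then $g=\kappa^2+1-y^TDy$ with $D=\operatorname{diag}(\kappa^2,1,0)$. Choose $y_2=\varepsilon\in(0,1/\kappa]$ and $\kappa^2y_1^2=1-\varepsilon^2$. Then $\sin\theta\le2/\kappa$ and $y^TDy=1$.

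As $g$ is even in each of $Z_2$ and $Z_3$, the gradient in these modes and the mixed Hessian blocks vanish. The diagonal blocks for these modes are negative definite. The Newton correction $\delta$ of $y$ is thus determined by
$$(\mathbf I-yy^T)(D-\mathbf I)(y+\delta)=0,\qquad y^T\delta=0 .$$
The vector $(D-\mathbf I)(y+\delta)$ is a multiple of $y$ with second coordinate zero, so it vanishes. Hence $y+\delta=e_2/\varepsilon$.

The QR update gives the normal $e_2$, so $\theta_+=\pi/2$. For the geodesic update, choose $\varepsilon$ so that $\|\delta\|=(\varepsilon^{-2}-1)^{1/2}$ is an odd multiple of $\pi/2$. The new normal is then orthogonal to $y$. □

By Theorem 2(b), the oblique iteration solves this example in one step for every $\kappa$.

## 6 Variants for ICA

Suppose that $\mathcal A$ is symmetric in some modes and that the starting factors agree in those modes. Then $\Phi$ commutes with the corresponding permutations. By uniqueness of the solutions in step 3, the iterates retain the symmetry, and repeated unknowns can be removed.

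*Joint diagonalization.* For a stack of symmetric matrices we have $N=3$ and $X_1=X_2$. An iteration solves (5) once. If the third mode is not reduced, the system has $(I-R)R$ unknowns, where $I$ and $R$ are the numbers of sensors and sources.

*Fourth-order cumulant.* Here $N=4$, $m=2$, and all factors coincide. An iteration uses one product of the cumulant with an $(I\times R)$ matrix, one factorization of order $(I-R)R$, and two solves. Under either hypothesis of Theorem 2 the convergence is cubic.

*Effect of estimation errors.* Let $\mathcal A=\mathcal A_0+\mathcal N$, where $\mathcal A_0$ has the target multilinear rank and smallest nonzero $n$-mode singular value $\sigma$ over all modes. Suppose that $\|\mathcal N\|\le\nu\sigma$ with $\nu\le c$.

A best approximation is within $\nu\sigma$ of $\mathcal A$ and within $2\nu\sigma$ of $\mathcal A_0$, so $\eta\le\nu/(1-2\nu)$. By Corollary 1 it is unique, and the iteration started from the HOSVD converges to it. After one, two and three iterations the errors are at most
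$$(C\nu)^3,\ (C\nu)^7,\ (C\nu)^{15}\quad(N=3),\qquad (C\nu)^4,\ (C\nu)^{13},\ (C\nu)^{40}\quad(N=4).$$
The mixing matrix and the source strengths enter these bounds only through $\nu$.

## 7 Conclusion

An oblique projector, together with $N-3$ corrections that reuse one factorization, gives a GRQI of order $N-1$ at nondegenerate solutions with a core of full multilinear rank. For a small relative residual, its guaranteed convergence region and its error constant are independent of the dimensions, ranks and condition number. For equal ranks and large dimensions, no method based on mode products improves the resulting worst-case bound, apart from the constant in its base. We do not claim that the exponent $p$ in Theorem 2(b) is sharp, and we have not analysed rounding errors.
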